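# Limits of variable transformations in hyperbolic wavelet approximation: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how much hyperbolic wavelet approximation with spline wavelets of order $m\ge2$ can gain from a monotone transformation of each variable. The transformation may be chosen freely for every function and every level $n$. Let the function have dominating mixed smoothness $s$ in $L_p$ and let the error be measured in $L_q$, where $1\le p<q\le\infty$ and $\delta=1/p-1/q<s$. Without a transformation, the worst-case error has order $2^{-n(s-\delta)}$ up to logarithms, provided that $s-\delta<m$. In one variable the best transformation improves this to $2^{-ns}$. We prove that in $d\ge2$ variables the exponent $s-\delta$ can be exceeded if and only if
$$s<1+\max\{1/p,\ d\delta/(d-1)\}.$$
Above this threshold the worst-case error is at least $c\,2^{-n(s-\delta)}$. Below it the exponent grows by at most $\delta/d$, and this gain is attained if $s-\delta+\delta/d\le1$. For $p=q=2$ and $s<m$ we show that no such transformation improves the order $2^{-ns}n^{(d-1)/2}$ on the Besov–Nikolskij class.

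*Keywords:* Variable transformations, hyperbolic wavelets, lower bounds, nonlinear approximation, mixed smoothness

## 1 Introduction

A change of variables is a cheap way to adapt a fixed basis to a problem. Potts and Weidensager [15] approximate a function $f$ on a product domain by $v\circ R$, where $v$ is a hyperbolic wavelet sum on the torus and $R$ applies a monotone map to each variable. Their maps are the distribution functions of the inputs, compressed versions of these for non-periodic functions, or integrated kernel density estimates. Any other monotone maps would also keep the sparse matrices and the ANOVA structure, so one may try to tune them to $f$. We determine when this can improve the order of convergence.

**Motivation**

Let $n$ be the maximal level and $m$ the order of the Chui–Wang wavelets. For a known density, [15, Theorem 5.1] bounds the $L_2$-error with high probability by a multiple of $2^{-ns}n^{(d-1)/2}$, for functions of mixed Besov–Nikolskij smoothness $1/2<s<m$. In the uniform norm, the underlying projection has the error bound $2^{-n(m-1/2)}n^{d-1}$ on $H^m_{\rm mix}$, see [10] and [15, Section 2.1].

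The loss of $1/2$ in the second exponent comes from functions with a few narrow peaks. A transformation can stretch these peaks, and in one variable this removes the loss completely. It also extends the $L_2$-rate $2^{-nm}$ to functions whose $m$-th derivative is only in $L_p$ with $p<2$. The question is whether this works in several variables.

**The approach**

We allow arbitrary nondecreasing maps, depending on $f$ and $n$, together with the best possible coefficients. Our lower bounds therefore hold for every way of estimating or learning the transformation.

Let $F$ be a Sobolev or Besov space of mixed smoothness $s$ in $L_p$, and let $E_n(F)_q$ be the resulting worst-case error in $L_q$, see Definition 2.1. For $1\le p<q\le\infty$ and $d\ge2$ put
$$\delta=\frac1p-\frac1q,\qquad t=s-\delta>0,\qquad s^*=1+\max\Big\{\frac1p,\ \frac{d\,\delta}{d-1}\Big\}.$$
If $t<m$, then $t$ is the exponent of convergence without a transformation. Our main results, Theorems 4.1 and 5.1, are
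$$E_n(F)_q\gtrsim2^{-nt}\quad\text{if } s>s^*,\qquad\qquad E_n(F)_q\lesssim 2^{-n(t+\gamma)}\ \text{ with some }\gamma>0\quad\text{if } s<s^*.$$
At $s=s^*$ the exponent $t$ cannot be exceeded either. The gain $\gamma$ is at most $\delta/d$, and it reaches this value up to logarithms if $t+\delta/d\le1$.

For the $L_2$-error the threshold is $s^*=1+1/p$. For $H^s_{\rm mix}$ and the uniform error it is $s^*=\frac32+\frac1{2(d-1)}$. Both are at most $2$, so for $s=m\ge2$ neither of the two univariate improvements survives in dimension $d\ge2$. Theorem 3.3 adds that the first bound quoted above is optimal among all these transformations, including its logarithmic factor.

The mechanism is a conflict between the directions. Stretching $K$ peaks in one variable gains a factor $K^{-\delta}$. It also makes the linear function $y$ rough in the new variable. If $t>1+1/q$, this roughness costs a factor $K^{t-1}$, and the cost can be paid in $d-1$ directions at once. Hence nothing is gained if in addition $(d-1)(t-1)>\delta$. The main work is to prove this for monotone maps without any regularity.

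**Related work and other approaches**

Wavelets composed with a distribution function go back to Kerkyacharian and Picard [8]. The effect of a fixed smooth change of variables on mixed smoothness is studied in [12, 13]. Transformations fitted to the function appear in [2], where the coordinates of a sparse grid are rotated, and in [16], where they accelerate Hermite expansions. We know of no earlier lower bound for hyperbolic wavelet approximation that is uniform over all monotone transformations.

The univariate gain is essentially the classical rate of splines with free knots [1, 5]. In several variables, selecting $N$ tensor product wavelets of sufficiently high order gives the rate $N^{-s}$ up to logarithms, see [14] and [7, Chapter 7]. Lower bounds that only count parameters therefore cannot give more than $N^{-s}$. They also do not apply directly, because a transformation has infinitely many parameters. For $s>s^*$ our bound is larger than $N^{-s}$ by a factor $N^{\delta}$, up to logarithms.

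We borrow two standard devices: tensor products of annihilating functionals [9], and optimal dyadic covers from the theory of Hausdorff content [11].

**Outline**

Section 2 fixes the setting, and Section 3 contains the bounds that hold for every smoothness. We prove the lower bound above the threshold in Section 4 and construct transformations below the threshold in Section 5. Section 6 transfers the results to the weighted spaces of [15]. Standard facts on Besov spaces and splines are collected in the appendix.

## 2 Preliminaries

**Notation**

We identify $\mathbb T$ with $[0,1]$ and write $|\mathbf j|=j_1+\dots+j_d$. All functions are real-valued, $m\ge2$ and $n\ge1$. Constants in $\lesssim$ never depend on $n$, $f$ or the transformation. We write $a\lessapprox b$ if $a\lesssim n^Cb$ with such a constant $C$.

Except in Section 3.1, we assume $1\le p<q\le\infty$ and $t=s-\delta>0$. By $F$ we denote any normed space with
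$$\mathbf B^s_{p,1}(\mathbb T^d)\hookrightarrow F\hookrightarrow \mathbf B^s_{p,\infty}(\mathbb T^d),$$
see Appendix A. This includes the mixed Sobolev spaces $\mathbf W^s_p$ and $H^s_{\rm mix}=\mathbf W^s_2$.

### 2.1 Transformed hyperbolic wavelet spaces

Let $S_j$ be the space of continuous functions on $\mathbb R$ that are polynomials of degree less than $m$ on every interval $[k2^{-j},(k+1)2^{-j}]$. Let $V_j$ consist of the $1$-periodic functions in $S_j\cap C^{m-2}$, and put
$$\mathcal V_n=\sum_{|\mathbf j|\le n}V_{j_1}\otimes\dots\otimes V_{j_d}.$$
The Chui–Wang space of level $n$ in [10, 15] lies between $\mathcal V_n$ and $\mathcal V_{n+d}$, so the difference affects only constants.

**Definition 2.1.** A transformation $R(\mathbf y)=(R_1(y_1),\dots,R_d(y_d))$ is *admissible* if every $R_i\colon[0,1]\to\mathbb R$ is nondecreasing and $R_i(1)-R_i(0)\le1$. We define
$$E_n(F)_q=\sup_{\|f\|_F\le1}\ \inf_{R\text{ admissible}}\ \inf_{v\in\mathcal V_n}\|f-v\circ R\|_{L_q([0,1]^d)}.$$

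The benchmark is the known bound for $R=\mathrm{id}$, see Appendix B:
$$\inf_{v\in\mathcal V_n}\|f-v\|_q\lesssim 2^{-nt}n^{d-1}\|f\|_F\qquad\text{if } t<m. \tag{2.1}$$

### 2.2 Two tools for lower bounds

For a nondecreasing univariate map $R$ and an interval $A$ we write
$$e_j(g,A;R)=\min_{v\in S_j}\|g-v\circ R\|_{L_q(A)}.$$
The minimum exists because $S_j\circ R$ is finite-dimensional.

**Lemma 2.2.** *Let $|\mathbf j|\ge n$, and let $f=g_1\otimes\dots\otimes g_d$ on a box $A=A_1\times\dots\times A_d$, with bounded $g_i$. For every admissible $R$ and every $v\in\mathcal V_n$,*
$$\|f-v\circ R\|_{L_q(A)}\ge\prod_{i=1}^d e_{j_i}(g_i,A_i;R_i).$$

*Proof.* By duality, the $i$-th factor is the supremum of $\int g_iw_i$ over all $w_i$ in the unit ball of $L_{q'}(A_i)$ that annihilate $S_{j_i}\circ R_i$. If $|\mathbf l|\le n$, then $l_i\le j_i$ for some $i$. Hence $w_1\otimes\dots\otimes w_d$ annihilates $\mathcal V_n\circ R$, and Hölder's inequality gives the claim. ∎

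Put $\Lambda=640m+2d$. We call an interval $[z,z+2^{-j}]$ *unstretched* if
$$R(z+2^{-j})-R(z)\le\Lambda2^{-j}.$$
Suppose that $R$ increases by at most $1$ on $[0,1]$. Then at most a fraction $1/(2d)$ of the dyadic intervals of length $2^{-j}$ fail to be unstretched.

**Lemma 2.3.** *Let $b$ be a bounded function that is alternately $\ge\frac12$ and $\le-\frac12$ on $m(\Lambda+2)+1$ successive disjoint subintervals of $[0,1]$. If $I=[z,z+2^{-j}]$ is unstretched, then*
$$e_j\big(b(2^j(\cdot-z)),I;R\big)\ge c\,2^{-j/q},$$
*where $c>0$ depends only on $b$.*

*Proof.* The set $R(I)$ is covered by $\Lambda+2$ dyadic intervals of length $2^{-j}$. So for $v\in S_j$, the function $v\circ R$ has fewer than $m(\Lambda+2)$ sign changes on $I$. On at least one of the rescaled subintervals it therefore never takes the sign of $b$. There the error is at least $\frac12$. ∎

From now on we fix such a function $b\in C_c^\infty(0,1)$.

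## 3 Bounds for arbitrary smoothness

We first limit the possible gain by placing peaks on the diagonal.

**Theorem 3.1.** *For every $d\ge1$ we have $E_n(F)_q\gtrsim2^{-n(t+\delta/d)}$.*

*Proof.* Let $j=\lceil n/d\rceil$ and
$$f(\mathbf y)=2^{-jd(s-1/p)-j/p}\sum_{a=0}^{2^j-1}\prod_{i=1}^db(2^jy_i-a).$$
Then $\|f\|_F\lesssim1$ by (A.1). For at least half of the indices $a$, the interval $[a2^{-j},(a+1)2^{-j}]$ is unstretched for all the maps $R_i$. Applying Lemmas 2.2 and 2.3 on the corresponding cubes, we obtain
$$\|f-v\circ R\|_q\gtrsim2^{-jd(s-1/p)-j/p}\,2^{-jd/q}\,2^{j/q}=2^{-j(dt+\delta)}.\qquad∎$$

In one variable this bound is attained for all $s$, even beyond the order of the wavelets.

**Theorem 3.2.** *For $d=1$ we have $E_n(F)_q\asymp2^{-ns}$.*

*Proof.* Only the upper bound remains. Let $\|f\|_F\le1$. In the expansion (B.1), keep all levels $j\le\nu$, and on each level $j>\nu$ keep the $\lfloor2^\nu(j-\nu)^{-2}\rfloor$ largest coefficients. By (B.2), the resulting function $g$ satisfies
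$$\|f-g\|_q\lesssim\sum_{j>\nu}2^{-jt}\,2^{-\nu\delta}(j-\nu)^{2\delta}\lesssim2^{-\nu s}.$$
It is a continuous periodic piecewise polynomial of bounded degree with $O(2^\nu)$ pieces. So it is monotone between points $0=z_0<\dots<z_M=1$ with $M\lesssim2^\nu$. Choose $\nu=n-C$ such that $mM\le2^n$.

Let $v\in V_n$ be the spline whose B-spline coefficients run through $g(z_0),\dots,g(z_{M-1})$, each value repeated at least $m$ times. There are points $x_0<\dots<x_M=x_0+1$ with $v(x_a)=g(z_a)$ such that $v$ is monotone on each $[x_a,x_{a+1}]$.

We define $R\colon[z_a,z_{a+1}]\to[x_a,x_{a+1}]$ as follows. If $g(z_a)=g(z_{a+1})$, both functions are constant on these intervals and we take $R$ affine. Otherwise we approximate them uniformly by strictly monotone continuous functions $\tilde g,\tilde v$ with the same end values and put $R=\tilde v^{-1}\circ\tilde g$. This makes $\|g-v\circ R\|_\infty$ arbitrarily small. ∎

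### 3.1 The case $p=q=2$

Here even the logarithmic factor cannot be reduced.

**Theorem 3.3.** *For $d\ge1$ and $0<s<m$ we have $E_n(\mathbf B^s_{2,\infty})_2\asymp2^{-ns}n^{(d-1)/2}$.*

*Proof.* The upper bound holds with $R=\mathrm{id}$ by [10, Corollary 3.12]. For the lower bound, let $g_j(y)=\cos(2\pi m(\Lambda+2)2^jy)$. With a constant $D\in\mathbb N$ to be chosen, put
$$\mathcal J=\{\mathbf j\in D\,\mathbb N_0^d:|\mathbf j|=D\lceil n/D\rceil\},\qquad f=2^{-ns}\sum_{\mathbf j\in\mathcal J}g_{j_1}\otimes\dots\otimes g_{j_d}.$$
We have $|\mathcal J|\asymp n^{d-1}$. Each dyadic frequency block meets only boundedly many terms, so $\|f\|_{\mathbf B^s_{2,\infty}}\lesssim1$.

Fix an admissible $R$. Let $U_{i,j}$ be the space of functions whose restriction to each dyadic interval of length $2^{-j}$ lies in $S_j\circ R_i$. These spaces increase with $j$, and $U_{i,j}$ contains the dyadic step functions of level $j$. Let $w_{i,j}$ be the component of $g_j$ orthogonal to $U_{i,j}$. Lemma 2.3, applied to the cosine, gives $c\le\|w_{i,j}\|_2\le1$. For $j'<j$ we have
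$$|\langle w_{i,j'},w_{i,j}\rangle|=|\langle g_{j'},w_{i,j}\rangle|\le\operatorname{dist}(g_{j'},U_{i,j})\lesssim2^{j'-j}.$$

As in Lemma 2.2, the function $W=\sum_{\mathbf j\in\mathcal J}\bigotimes_iw_{i,j_i}$ is orthogonal to $\mathcal V_n\circ R$. For distinct $\mathbf j,\mathbf j'\in\mathcal J$ there is an $i$ with $j_i-j_i'\ge\|\mathbf j-\mathbf j'\|_\infty/d$. So the off-diagonal terms in $\langle f,W\rangle$ and $\langle W,W\rangle$ decay geometrically. If $D$ is large, then
$$\langle f,W\rangle\ge\tfrac12c^{2d}\,2^{-ns}|\mathcal J|,\qquad\|W\|_2^2\le2|\mathcal J|.$$
The bound $\|f-v\circ R\|_2\ge\langle f,W\rangle/\|W\|_2$ finishes the proof. ∎

## 4 First setting: Smoothness above the threshold

In terms of $t$, the condition $s>s^*$ reads
$$t>1+\frac1q\qquad\text{and}\qquad(d-1)(t-1)>\delta. \tag{4.1}$$

**Theorem 4.1.** *Let $d\ge2$. If $s>s^*$, then*
$$E_n(F)_q\gtrsim2^{-nt}.$$
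*If $s=s^*$, then $E_n(F)_q\ge c_\epsilon2^{-n(t+\epsilon)}$ for every $\epsilon>0$.*

The second statement follows from the first and the embedding $\mathbf B^{s+\epsilon}_{p,1}\hookrightarrow\mathbf B^s_{p,1}$. We prepare the proof of the first by a univariate trade-off.

**The univariate setting**

Here $R$ is a single nondecreasing map, and $y$ also denotes the identity function. We show that a map which permits good approximation of $y$ cannot stretch many equally spaced intervals. First we pass from $L_q$-bounds to pointwise bounds.

**Lemma 4.2.** *Let $Y=[y_0,y_1]$, and let $w$ be continuous and strictly increasing on $[R(y_0),R(y_1)]$ with $\|y-w\circ R\|_{L_q(Y)}\le\eta^{1+1/q}$. Let $Y'=[y',y'']\subset[y_0+\eta,y_1-\eta]$.*

*(i) We have $|y-w(R(y))|\le2\eta$ on $Y'$.*

*(ii) For every closed interval $T\subset[R(y'),R(y'')]$, the interval $\{y\in Y':R(y)\in T\}$ has length at least $|w(T)|-4\eta$.*

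*Proof.* If $w(R(y))>y+2\eta$, then by monotonicity the error exceeds $\eta$ on all of $[y,y+\eta]$. This contradicts the hypothesis. The other sign is symmetric, which proves (i).

By (i), we have $w(T)\subset[y'-2\eta,y''+2\eta]$. A point $y\in w(T)$ at distance more than $2\eta$ from the ends of $w(T)$ therefore lies in $Y'$. It satisfies $w(R(y))\in w(T)$, and hence $R(y)\in T$. ∎

**Lemma 4.3.** *Let $\tau>1+1/q$. There are $\kappa\in\mathbb N$ and $\epsilon>0$, depending only on $m,q,\tau$, with the following property. Suppose that $R(1)-R(0)\le4$, that $J\ge\kappa$, and that $v_j\in S_j$ satisfy*
$$\|y-v_j\circ R\|_{L_q([0,1])}\le\epsilon\,2^{-j\tau},\qquad0\le j\le J.$$
*Then there is a point $z\in2^{-\kappa}\mathbb Z\cap(0,1)$ such that $[z,z+2^{-J}]$ is unstretched.*

*Proof.* *Step 1: a place where $v_0$ is almost linear.* The interval $[R(0),R(1)]$ splits into fewer than $5m$ intervals on which $v_0$ is a monotone polynomial. So there is a closed interval $Y$ of length $1/(5m)$ that $R$ maps into one of them. For small $\epsilon$, the function $v_0\circ R$ cannot be nonincreasing on $Y$. Hence this polynomial is strictly increasing.

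Let $[y',y'']$ be the middle half of $Y$ and $X=[R(y'),R(y'')]$. For small $\epsilon$, Lemma 4.2(i) gives $|v_0(X)|\ge1/(20m)$. Thus the mean slope $\beta=|v_0(X)|/|X|$ is at least $1/(80m)$.

Markov's inequality gives $|v_0''|\le C\beta/|X|$ on $X$, and $v_0'=\beta$ somewhere in $X$. So there is a closed interval $W\subset X$ with $|W|\ge c|X|$ on which $\frac56\beta\le v_0'\le\frac76\beta$. By Lemma 4.2(ii), for small $\epsilon$ the map $R$ sends an interval of length at least $c'$ into $W$. Here $C,c,c'$ depend only on $m$.

We can therefore fix $\kappa=\kappa(m)$ with $2^\kappa\ge160m$ such that, for some $z\in2^{-\kappa}\mathbb Z$, the interval $[z-8\cdot2^{-\kappa},z+8\cdot2^{-\kappa}]$ is mapped into $W$. Define $r\in\mathbb Z$ by $2^r\le\beta<2^{r+1}$. Then $2^{-r}\le160m\le2^\kappa$.

*Step 2: the slope persists on finer levels.* Put $i^*=\max\{\kappa,J-r\}$, $w_\kappa=v_0$, and $w_i=v_{i+r}$ for $\kappa<i\le i^*$. With $\epsilon'=2^{\kappa\tau}\epsilon$ and $\eta=(\epsilon')^{1/(1+1/q)}$, we have $w_i\in S_{i+r}$ and
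$$\|y-w_i\circ R\|_q\le\epsilon'2^{-i\tau}\le(\eta2^{-i})^{1+1/q}.$$
We may assume $\eta\le1/(64m)$. Let $X_i=[R(z-8\cdot2^{-i}),R(z+8\cdot2^{-i})]$. We claim that for $\kappa\le i\le i^*$,
$$\tfrac12\le2^{-r}w_i'\le3\quad\text{almost everywhere on }X_i. \tag{4.2}$$
For $i=\kappa$ this holds with the better bounds $\frac56$ and $\frac73$.

Suppose that (4.2) holds up to $i$. Since $w_i$ is continuous, Lemma 4.2 applies with $Y'=[z-7\cdot2^{-i},z+7\cdot2^{-i}]$. For $y_1<y_2$ in $Y'$, it gives
$$\tfrac13\,(y_2-y_1-2^{-i})\le2^r\big(R(y_2)-R(y_1)\big)\le2\,(y_2-y_1+2^{-i}). \tag{4.3}$$

Now let $i<i^*$, and let $T$ be a dyadic interval of length $2^{-i-r-1}$ that meets $X_{i+1}$. By the left inequality in (4.3),
$$T\subset[R(z-7\cdot2^{-i}),R(z+7\cdot2^{-i})].$$
Split $T$ into $2m$ equal parts and keep every second one. By (4.2) and Lemma 4.2(ii), the preimage of each of these $m$ parts has length at least $2^{-i}/(16m)$.

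The difference $\Delta=w_{i+1}-w_i$ satisfies $\|\Delta\circ R\|_q\le2\epsilon'2^{-i\tau}$. So each of the $m$ parts contains a point where $|\Delta|\lesssim\epsilon'2^{-i(\tau-1/q)}$. On $T$, the function $\Delta$ is a polynomial of degree less than $m$. Lagrange interpolation at these separated points yields
$$2^{-r}|w_{i+1}'-w_i'|\lesssim\epsilon'\,2^{-i(\tau-1-1/q)}\quad\text{almost everywhere on }X_{i+1}.$$
Since $\tau>1+1/q$, these bounds sum over all $i$ to at most $\frac13$ if $\epsilon$ is small. This proves (4.2), and hence (4.3), for all $\kappa\le i\le i^*$.

*Step 3: conclusion.* Take $i=\min\{J,i^*\}$, so that $i+r\ge\min\{J,J+r\}$. By (4.3),
$$R(z+2^{-J})-R(z)\le R(z+2^{-i})-R(z)\le4\cdot2^{-i-r}\le640m\,2^{-J}.\qquad∎$$

By (4.1), we can fix $\tau<t$ with $\tau>1+1/q$ and
$$\sigma:=\frac1q+(d-1)(\tau-1)>\frac1p.$$
For a dyadic number $z$, let $\ell(z)$ be the least $\ell\ge0$ with $z\in2^{-\ell}\mathbb Z$. We define
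$$\chi_J(y)=\sum_{z\in2^{-J}\mathbb Z\cap[0,1)}2^{-\sigma\ell(z)}\,b\big(2^J(y-z)\big).$$
Since $\sigma>1/p$, the coefficients are bounded in $\ell_p$, uniformly in $J$. Thus for each fixed $\alpha\in\mathbb N_0$,
$$\|\chi_J^{(\alpha)}\|_p\lesssim2^{J(\alpha-1/p)}. \tag{4.4}$$

**Proposition 4.4.** *Let $R(1)-R(0)\le1$, $J\ge0$ and $L\ge1$. If $e_j(y,[0,1];R)\le L2^{-j\tau}$ for $0\le j\le J$, then*
$$e_J(\chi_J,[0,1];R)\gtrsim2^{-J/q}L^{-(d-1)}.$$

*Proof.* Fix $\tau_0\in(1+1/q,\tau)$, and let $\kappa,\epsilon$ be the constants of Lemma 4.3 for $\tau_0$. Let $k\ge0$ be minimal with $2^{k(\tau-1)}\ge C_0L$, where $C_0$ is a large constant. Then $2^{k(\tau-1)}\lesssim L$.

Suppose first that $J<k+\kappa$. At least half of the dyadic intervals of length $2^{-J}$ are unstretched, and all coefficients of $\chi_J$ are at least $2^{-\sigma J}$. By Lemma 2.3 the error is
$$\gtrsim2^{-\sigma J}=2^{-J/q}\,2^{-J(d-1)(\tau-1)}\gtrsim2^{-J/q}L^{-(d-1)}.$$

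Now let $J\ge k+\kappa$, and let $v_j\in S_j$ be the best approximations of $y$. Let $U$ run through the $2^k$ dyadic intervals of length $2^{-k}$. On at least three quarters of them, $R$ increases by at most $4\cdot2^{-k}$. For $q<\infty$ we have
$$\sum_U\sum_{j=k}^J\Big(2^{(j-k)\tau_0}\|y-v_j\circ R\|_{L_q(U)}\Big)^q\lesssim\big(L2^{-k\tau}\big)^q.$$
Hence at least three quarters of the intervals $U$ satisfy
$$\|y-v_j\circ R\|_{L_q(U)}\lesssim L\,2^{-k(\tau+1/q)}\,2^{-(j-k)\tau_0}\qquad\text{for all }k\le j\le J.$$
For $q=\infty$ this holds for all $U$.

So at least half of the intervals have both properties. On such an interval we translate $y$ and dilate both $y$ and $R$ by $2^k$. This turns $S_j$ into $S_{j-k}$ and multiplies the errors by $2^{k(1+1/q)}$. The new errors are at most $CL2^{-k(\tau-1)}2^{-(j-k)\tau_0}$, so Lemma 4.3 applies if $C_0$ is large.

The lemma provides an unstretched interval $[z,z+2^{-J}]\subset U$ with $\ell(z)\le k+\kappa$. Applying Lemma 2.3 on these at least $2^{k-1}$ intervals gives
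$$e_J(\chi_J,[0,1];R)\gtrsim2^{-\sigma k}\,2^{(k-J)/q}=2^{-J/q}\,2^{-k(d-1)(\tau-1)}\gtrsim2^{-J/q}L^{-(d-1)}.\qquad∎$$

**The multivariate setting**

We combine $\chi_J$ in one variable with locally linear functions in the others. The direction and the level at which a transformation fails are not known in advance, so the test function provides for all of them.

*Proof of Theorem 4.1.* *The test function.* Choose $\phi\in C_c^\infty(0,1)$ with $\phi(y)=y$ on $[\frac18,\frac38]$ and $\phi(y)=b(2y-1)$ on $[\frac12,1]$. For $a=0,\dots,d-1$, let
$$A_a=\Big[\frac ad,\frac{a+1}d\Big],\qquad\phi_a(y)=\phi(dy-a).$$
In the part of $A_a$ where $dy-a\in[\frac18,\frac38]$, choose disjoint intervals $A_{a,\mu}=[y_{a,\mu},y_{a,\mu}+h_\mu]$ for $\mu=0,\dots,n$, with $h_\mu=(8d)^{-1}(1+\mu)^{-2}$. Put
$$g_a(y)=\sum_{\mu=0}^nh_\mu^{s+1}\,2^{-(n-\mu)(s-1/p)}\,\chi_{n-\mu}\Big(\frac{y-y_{a,\mu}}{h_\mu}\Big).$$
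By (4.4) and (A.1), the $\mu$-th term has $\mathbf B^s_{p,1}$-norm $\lesssim h_\mu$. So $\|g_a\|_{\mathbf B^s_{p,1}}\lesssim1$.

For $\mathbf a\in\{0,\dots,d-1\}^d$, let $i(\mathbf a)\in\{1,\dots,d\}$ be congruent to $a_1+\dots+a_d$ modulo $d$. Define
$$f(\mathbf y)=\sum_{\mathbf a}g_{a_{i(\mathbf a)}}(y_{i(\mathbf a)})\prod_{i'\ne i(\mathbf a)}\phi_{a_{i'}}(y_{i'}).$$
The terms are supported in the boxes $A_{a_1}\times\dots\times A_{a_d}$, whose interiors are disjoint, and $\|f\|_F\lesssim1$.

*The choice of levels.* Let $R$ be admissible and $v\in\mathcal V_n$. We measure the roughness of $R_i$ on level $j$ by
$$L_i(j)=2^{j\tau}\max_a\,e_j(\phi_a,A_a;R_i).$$
Since $\phi_a$ contains a copy of $b$, Lemma 2.3 gives $L_i(0)\gtrsim1$.

Among all $\mathbf j$ with $|\mathbf j|\le n$, choose one that maximizes $\prod_iL_i(j_i)$. Let $i$ be the index of the smallest factor, and put
$$L=L_i(j_i),\qquad\mu=\sum_{i'\ne i}j_{i'},\qquad J=n-\mu.$$
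We may replace $j_i$ by any $j\le J$ without violating $|\mathbf j|\le n$. The maximal product is positive, so maximality gives
$$L_i(j)\le L\quad\text{for }0\le j\le J. \tag{4.5}$$
In particular, $L\gtrsim1$.

*The estimate.* For $i'\ne i$, let $a_{i'}$ attain the maximum in $L_{i'}(j_{i'})$. Then choose $a_i$ such that $i(\mathbf a)=i$. Lemma 2.2, applied on the box belonging to $\mathbf a$, gives
$$\|f-v\circ R\|_q\ge L^{d-1}\,2^{-\tau\mu}\;e_J(g_{a_i},A_{a_i,\mu};R_i). \tag{4.6}$$

On $A_{a_i,\mu}$ the function $\phi_{a_i}$ is affine with slope $d$. Rescale this interval to $[0,1]$. By (4.5), the map $\tilde R(y)=R_i(y_{a_i,\mu}+h_\mu y)$ satisfies
$$e_j(y,[0,1];\tilde R)\le h_\mu^{-2}L\,2^{-j\tau},\qquad0\le j\le J.$$
Proposition 4.4 now yields
$$e_J(g_{a_i},A_{a_i,\mu};R_i)\gtrsim h_\mu^{s+1+1/q}\,2^{-Jt}\,\big(h_\mu^{-2}L\big)^{-(d-1)}.$$
When we insert this into (4.6), the powers of $L$ cancel. Since $t>\tau$, we obtain
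$$\|f-v\circ R\|_q\gtrsim2^{-nt}\,2^{(t-\tau)\mu}(1+\mu)^{-C}\gtrsim2^{-nt}.\qquad∎$$

## 5 Second setting: Smoothness below the threshold

We now show that each of the two conditions in (4.1) is needed.

**Theorem 5.1.** *Let $d\ge2$.*

*(i) If $s<s^*$, there is $\gamma>0$ such that $E_n(F)_q\lesssim2^{-n(t+\gamma)}$.*

*(ii) If $t+\delta/d\le1$, then $E_n(F)_q\lessapprox2^{-n(t+\delta/d)}$.*

*In both cases the $R_i$ can be taken to be distribution functions of smooth positive densities.*

We construct increasing homeomorphisms of $[0,1]$. The last statement follows because they are uniform limits of such distribution functions and the splines are continuous.

Throughout this section $t<2$ and $\|f\|_F\le1$. We use the expansion (B.1) of $f$ in functions $b_{j,k}$ with supporting arcs $I_{j,k}$. The blocks with $|\mathbf j|>3n/t$ contribute $\lessapprox2^{-3n}$ and are discarded. The number of remaining blocks is $\lessapprox1$.

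### 5.1 Effective levels

Let $R$ be an increasing homeomorphism of $[0,1]$, extended by $R(y+1)=R(y)+1$, and let $u=R^{-1}$. With the quasi-interpolant $Q_l$ from Appendix B, put
$$T_lg=\big(Q_l(g\circ u)\big)\circ R\in V_l\circ R.$$
Each construction below uses a fixed exponent $\theta\in[1,2]$.

**Definition 5.2.** The function $b_{j,k}$ has *effective level at most* $\lambda\ge0$ if, for all integers $l\ge\lambda$, the difference $b_{j,k}-T_lb_{j,k}$ is supported within distance $C2^{-j}$ of $I_{j,k}$ and
$$\|b_{j,k}-T_lb_{j,k}\|_q\le C\,2^{-j/q}\,2^{-\theta(l-\lambda)}.$$
Here $C$ is a constant in the sense of Section 2.

**Lemma 5.3.** *Let $g=\sum_{\mathbf k}c_{\mathbf k}\bigotimes_ib_{j_i,k_i}$. Suppose that every factor occurring in direction $i$ has effective level at most $\lambda_i$ with respect to $R_i$. Then*
$$\inf_{v\in\mathcal V_n}\|g-v\circ R\|_q\lessapprox2^{-|\mathbf j|/q}\,\|c\|_{\ell_q}\min\big\{1,\,2^{-\theta(n-|\boldsymbol\lambda|)}\big\}.$$

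*Proof.* Let $B_i$ map a coefficient sequence to the corresponding combination of the factors occurring in direction $i$. Put $D_{i,l}=T_lB_i$ for $l=\lceil\lambda_i\rceil$, and $D_{i,l}=(T_l-T_{l-1})B_i$ for larger $l$. The supports have bounded overlap, so
$$\|D_{i,l}\|_{\ell_q\to L_q}\lesssim2^{-j_i/q}2^{-\theta(l-\lambda_i)},\qquad B_i=\sum_lD_{i,l}.$$
By Fubini's theorem these norms multiply under tensor products. In the expansion $g=\sum_{\mathbf l}\big(\bigotimes_iD_{i,l_i}\big)c$, the terms with $|\mathbf l|\le n$ belong to $\mathcal V_n\circ R$. Summing the norms of the others gives the claim. ∎

### 5.2 Stretching the largest peaks

*Proof of Theorem 5.1(i).* Let $K=2^{\lfloor\epsilon n\rfloor}$, with a small $\epsilon>0$ to be chosen. We may assume that $n$ is large.

For each remaining block with $|\mathbf j|>n/2$, choose a direction $i$ with $j_i\ge n/(2d)$. For the $K$ largest coefficients of the block, *mark* the factors $b_{j_i,k_i}$ in this direction. In total, $\lessapprox K$ functions are marked.

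We will find $\theta>t$ and, in each direction, a map such that the effective level of $b_{j,k}$ is at most

- $j+\omega$ for all $j,k$,
- $j+\omega'$ if $j\ge n/(2d)$,
- $j-\beta$ if $b_{j,k}$ is marked.

Apply Lemma 5.3 separately to the blocks with $|\mathbf j|\le n/2$, to the small coefficients of the other blocks, and to their $K$ largest coefficients. We use (B.1), (B.2) and, for the last two parts, the inequality $\min\{1,2^{-\theta x}\}\le2^{-tx}$. The total error is
$$\lessapprox2^{-nt}\Big(2^{\theta d\omega-(\theta-t)n/2}+K^{-\delta}\,2^{t((d-1)\omega+\omega')}+2^{t((d-1)\omega-\beta)}\Big). \tag{5.1}$$
It remains to make all three terms in the bracket exponentially small in $n$. Since $s<s^*$, one of the following cases applies.

**Case 1: $(d-1)(t-1)<\delta$.** Fix $\theta$ with $\max\{t,1\}<\theta<1+\delta/(d-1)$. Choose an even number $P\lessapprox K$ and points $0=z_0<\dots<z_P=1$. These shall include all multiples of $2/P$ in $[0,1]$ and a point of each marked arc $I_{j,k}$. Define
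$$u(x)=z_a+(z_{a+1}-z_a)\sin^2\big(\tfrac\pi2(Px-a)\big),\qquad\tfrac aP\le x\le\tfrac{a+1}P.$$
Then $u'$ is Lipschitz, and
$$0\le u'\le\pi,\qquad|u''|\le\pi^2P,\qquad u'(x)^2\le2\pi^2P\min_a|u(x)-z_a|.$$
The function $g=b_{j,k}\circ u$ satisfies $|g'|\lesssim2^j$ and $|g''|\lesssim4^j(u')^2+2^jP$.

Let $l\ge j$. The support condition holds because $u$ is Lipschitz. By (B.3), the uniform error is $\lesssim4^{j-l}$ if $2^j\ge P$. If $2^j<P$, it is
$$\lesssim2^{j-l}\min\{1,P2^{-l}\}\le P^{\theta-1}2^{-\theta(l-j)}.$$
For small $\epsilon$ we have $P\le2^{n/(2d)}$. So we may take $\omega=(1-1/\theta)\log_2P$ and $\omega'=0$.

If $b_{j,k}$ is marked, then $(u')^2\lesssim P2^{-j}$ on the support of $g$. Hence $|g''|\lesssim4^\lambda$ with $\lambda=\frac12(j+\log_2P)$, and the uniform error is $\lesssim4^{\lambda-l}$. For $l\ge\lambda$, moving a point of the support of $g$ by $m2^{-l}$ changes $u$ by
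$$\lesssim(P2^{-j})^{1/2}2^{-\lambda}+P4^{-\lambda}\lesssim2^{-j}.$$
So the effective level is at most $\lambda$, and we may take $\beta=\frac12\big(\frac n{2d}-\log_2P\big)$.

The middle term in (5.1) is now $\lessapprox K^{(d-1)(\theta-1)-\delta}$, a negative power of $K$. The other two are exponentially small if $\epsilon$ is small.

**Case 2: $q<\infty$ and $t<1+1/q$.** Fix $\alpha\in(0,1/d)$ such that $td\alpha<\delta$ and $\theta:=1+(1-\alpha)/q>t$. Cover the marked arcs by dyadic intervals of length at least $2^{-\lceil n/(2d)\rceil}$. Among all such covers, choose one, $\mathcal I$, that minimizes $\sum_{I\in\mathcal I}|I|^\alpha$. Its intervals do not overlap, and minimality gives
$$\sum_{I\in\mathcal I,\ I\subset D}|I|^\alpha\le|D|^\alpha\quad\text{for every dyadic interval }D. \tag{5.2}$$
The union $A$ of the cover satisfies $|A|^\alpha\le\sum_I|I|^\alpha\lessapprox K2^{-\alpha n/(2d)}$. Thus $K|A|\le1$ for small $\epsilon$. Define $R$ by
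$$R'=c\,\big(1+(K-1)\mathbf 1_A\big),$$
with the normalizing constant $c\in[\frac12,1]$.

On a marked arc, $R$ is affine with slope $cK$. So (B.3) and the margins of the arc allow $\beta=\log_2K$.

Next consider any $b_{j,k}$ and $l\ge j$. The support condition holds because $u'\le2$. Let $G$ be the set of points of $R(A)$ within distance $2m2^{-l}$ of a kink of $u$. On the window $W_x$ of (B.3), either $u$ is affine, or it differs from an affine map of slope $1/c$ by at most $2|G\cap W_x|$. Consequently,
$$|b_{j,k}-T_lb_{j,k}|(y)\lesssim4^{j-l}+2^j\,|G\cap W_{R(y)}|.$$

Let $\tilde I$ be $I_{j,k}$ enlarged by $2m2^{-j}$ on both sides. By $u'\le2$ and Fubini's theorem,
$$\int_{I_{j,k}}|G\cap W_{R(y)}|^q\,\mathrm dy\lesssim2^{-lq}\,|G\cap R(\tilde I)|.$$
For $I\in\mathcal I$ we have
$$|G\cap R(I)|\lesssim\min\{K|I|,2^{-l}\}\le(K|I|)^\alpha\,2^{-l(1-\alpha)}.$$
Only boundedly many intervals longer than $2^{-j}$ meet $\tilde I$, and each contributes $\lesssim2^{-l}$. For the others we use (5.2). This gives
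$$|G\cap R(\tilde I)|\lesssim K^\alpha\,2^{-j}\,2^{-(1-\alpha)(l-j)}.$$
Altogether,
$$\|b_{j,k}-T_lb_{j,k}\|_q\lesssim K^{\alpha/q}\,2^{-j/q}\,2^{-\theta(l-j)},$$
so we may take $\omega=\omega'=\alpha\log_2K$.

The last two terms in (5.1) are $K^{td\alpha-\delta}$ and $K^{t((d-1)\alpha-1)}$, both negative powers of $K$. The first is exponentially small if $\epsilon$ is small. ∎

### 5.3 The optimal gain for small smoothness

*Proof of Theorem 5.1(ii).* Take $\theta=1$. Order the coefficients of each remaining block by decreasing modulus. For $\nu\ge0$, collect those with rank in $[2^\nu,2^{\nu+1})$ into a group $\mathcal K$. The total number $H$ of nonempty groups is $\lessapprox1$, and the $\ell_q$-norm of a group is at most $2^{-\nu\delta}\|c_{\mathbf j}\|_{\ell_p}$. Define $R_i$ by the density
$$R_i'=\frac12+\frac1{2H}\sum_{\mathcal K}\frac1{|\mathcal K|}\sum_{\mathbf k\in\mathcal K}\frac{\mathbf 1_{I_{j_i,k_i}}}{|I_{j_i,k_i}|},$$
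where $\mathbf j$ is the block of the group $\mathcal K$.

On the arcs of a group with parameters $(\mathbf j,\nu)$ we have
$$R_i'\ge\tfrac12\,2^{j_i-\lambda_i},\qquad\lambda_i=\min\{j_i,\ \nu+\log_2(CH)\}.$$
So $b_{j_i,k_i}\circ R_i^{-1}$ has Lipschitz constant $\lesssim2^{\lambda_i}$. Moreover, each margin of the arc is mapped to an interval of length at least $m2^{-\lambda_i}$. By (B.3), the effective level is at most $\lambda_i$.

We have $|\boldsymbol\lambda|\le|\mathbf j|$ and $|\boldsymbol\lambda|\le d\nu+d\log_2(CH)$. By Lemma 5.3, the group contributes
$$\lessapprox2^{-t|\mathbf j|-\delta\nu}\min\{1,2^{|\boldsymbol\lambda|-n}\}\lessapprox2^{-(t+\delta/d)|\boldsymbol\lambda|}\min\{1,2^{|\boldsymbol\lambda|-n}\}\le2^{-n(t+\delta/d)}.$$
The last step uses $t+\delta/d\le1$. Summing over the groups completes the proof. ∎

## 6 Weighted spaces and the ANOVA decomposition

Let $\Omega$ be a product of copies of $\mathbb T$, $\mathbb R$ and $[0,1]$, and let $\rho$ be a positive product density on $\Omega$. Let $R_\rho$ be the transformation formed by its marginal distribution functions. We give the weighted space $F(\Omega,\rho)$ the norm $\|f\circ R_\rho^{-1}\|_F$ of the transformed function.

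Composition with $R_\rho^{-1}$ is an isometry from $L_q(\Omega,\rho)$ to $L_q([0,1]^d)$, and it preserves coordinatewise monotonicity. So all our results hold for $F(\Omega,\rho)$ with errors in $L_q(\Omega,\rho)$, and $R_\rho$ takes the place of the identity. Every output of [15, Algorithm 1] has the form $v\circ R$, whether the density is known or estimated. The lower bounds thus apply to it for every sample.

**Corollary 6.1.** *Let $d\ge2$ and $m\ge2$.*

*(i) For $0<s<m$ we have $E_n(\mathbf B^s_{2,\infty}(\Omega,\rho))_2\asymp2^{-ns}n^{(d-1)/2}$.*

*(ii) We have $E_n(H^m_{\rm mix}(\Omega,\rho))_\infty\gtrsim2^{-n(m-1/2)}$, unless $d=m=2$. In that case the lower bound is $c_\epsilon2^{-n(3/2+\epsilon)}$ for every $\epsilon>0$.*

*(iii) For $1<p<2$ we have $E_n(\mathbf W^m_p(\Omega,\rho))_2\asymp2^{-n(m-1/p+1/2)}$.*

*The orders in (i) and (iii), and the exponent in (ii), are attained with $R_\rho$. For $d=1$, the errors in (ii) and (iii) have order $2^{-nm}$.*

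*Proof.* Part (i) is Theorem 3.3. The lower bounds in (ii) and (iii) follow from Theorem 4.1, since $s^*=\frac32+\frac1{2(d-1)}$ and $s^*=1+\frac1p$, respectively. The exponent in (ii) is attained by (2.1). For (iii), use the embedding $\mathbf W^m_p\hookrightarrow H^t_{\rm mix}$ from [7, Chapter 3]. For $t<m$, the orthogonal projection has $L_2$-error $\lesssim2^{-nt}\|f\|_{H^t_{\rm mix}}$, see [10, Section 3]. The case $d=1$ is Theorem 3.2. ∎

**Remark 6.2.** For functions with ANOVA terms of order at most $\nu$, the lower bounds hold with $\nu$ in place of $d$. Indeed, take a test function of $\nu$ variables and integrate $v\circ R$ over the remaining variables, which does not increase the error. For $\nu=1$, Theorem 3.2 can be applied to each term separately. So additive functions receive the full gain, while interactions of two variables already produce the threshold.

## 7 Conclusion and outlook

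For spline wavelets in dimension $d\ge2$, a coordinatewise monotone transformation can raise the worst-case exponent above $s-\delta$ exactly when $s<s^*$. In particular, for $d\ge2$ and $s=m\ge2$, no tuning of the transformations in [15] improves the exponent of the uniform error or extends the $L_2$-rate to $p<2$. In the second case, and for the Besov–Nikolskij class in $L_2$, the distribution function already gives the optimal order.

The exact gain for $s<s^*$ and $t+\delta/d>1$ remains open. We know only that it is positive and at most $\delta/d$. Our lower bounds use the piecewise polynomial structure, so they do not cover trigonometric hyperbolic crosses. They also say nothing about transformations that mix the variables.

## References

[1] M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, 2:295–317, 1967.

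[2] B. Bohn, M. Griebel, and J. Oettershagen. Optimally rotated coordinate systems for adaptive least-squares regression on sparse grids. arXiv:1810.06749, 2018.

[3] C. de Boor. *A Practical Guide to Splines*. Springer, revised edition, 2001.

[4] A. Cohen, I. Daubechies, and J.-C. Feauveau. Biorthogonal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, 45:485–560, 1992.

[5] R. A. DeVore. Nonlinear approximation. *Acta Numer.*, 7:51–150, 1998.

[6] R. A. DeVore, S. V. Konyagin, and V. N. Temlyakov. Hyperbolic wavelet approximation. *Constr. Approx.*, 14:1–26, 1998.

[7] D. Dũng, V. N. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[8] G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. *Bernoulli*, 10:1053–1105, 2004.

[9] W. A. Light and E. W. Cheney. *Approximation Theory in Tensor Product Spaces*. Lecture Notes in Mathematics 1169. Springer, 1985.

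[10] L. Lippert, D. Potts, and T. Ullrich. Fast hyperbolic wavelet regression meets ANOVA. *Numer. Math.*, 154:155–207, 2023.

[11] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[12] R. Nasdala and D. Potts. Efficient multivariate approximation on the cube. arXiv:1912.03090, 2019.

[13] V. K. Nguyen, M. Ullrich, and T. Ullrich. Change of variable in spaces of mixed smoothness and numerical integration of multivariate functions on the unit cube. *Constr. Approx.*, 46:69–108, 2017.

[14] P.-A. Nitsche. Best $N$ term approximation spaces for tensor product wavelet bases. *Constr. Approx.*, 24:49–70, 2006.

[15] D. Potts and L. Weidensager. Variable transformations in combination with wavelets and ANOVA for high-dimensional approximation. *Adv. Comput. Math.*, 50, 2024.

[16] Y. Saleh. Convergence theory for Hermite approximations under adaptive coordinate transformations. arXiv:2604.16975, 2026.

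## Appendix A: Besov spaces of mixed smoothness

Let $f=\sum_{\mathbf l\in\mathbb N_0^d}\Delta_{\mathbf l}f$ be a smooth tensor product decomposition into dyadic frequency blocks. The norms of $\mathbf B^s_{p,1}$ and $\mathbf B^s_{p,\infty}$ are the $\ell_1$-norm and the $\ell_\infty$-norm of the sequence $(2^{s|\mathbf l|}\|\Delta_{\mathbf l}f\|_p)_{\mathbf l}$, see [7, Chapter 3]. Both norms are multiplicative on tensor products.

Let $r>s$ be an integer and $0<h\le1$. If $\|D^{\boldsymbol\alpha}f\|_p\le Mh^{-|\boldsymbol\alpha|}$ for all $\boldsymbol\alpha\in\{0,r\}^d$, then
$$\|f\|_{\mathbf B^s_{p,1}}\lesssim Mh^{-ds}. \tag{A.1}$$
This follows by summing the bounds $\|\Delta_{\mathbf l}f\|_p\lesssim M\prod_i\min\{1,(2^{l_i}h)^{-r}\}$ with the weights $2^{s|\mathbf l|}$.

## Appendix B: Spline wavelets and quasi-interpolation

Take the periodized biorthogonal spline wavelets of [4], of order $r>\max\{s,3\}$ and with bounded, compactly supported duals. Let $b_{0,0}=1$. For $j\ge1$, let $b_{j,k}$ be the $2^{j-1}$ wavelets with knots in $2^{-j}\mathbb Z$, normalized in $L_\infty$. They are $C^2$ piecewise polynomials with boundedly many pieces, and $|b_{j,k}^{(\alpha)}|\lesssim2^{j\alpha}$ for $\alpha\le2$.

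Let $I_{j,k}\subset\mathbb T$ be an arc of length $\lesssim2^{-j}$ that contains the support of $b_{j,k}$ and a margin of length $2m2^{-j}$ on both sides. For small $j$ it is the whole torus. For fixed $j$, these arcs have bounded overlap.

Every $f\in\mathbf B^s_{p,\infty}$ has an expansion
$$f=\sum_{\mathbf j\in\mathbb N_0^d}\sum_{\mathbf k}c_{\mathbf j,\mathbf k}\bigotimes_{i=1}^db_{j_i,k_i},\qquad\|c_{\mathbf j}\|_{\ell_p}\lesssim2^{-(s-1/p)|\mathbf j|}\|f\|_{\mathbf B^s_{p,\infty}}, \tag{B.1}$$
compare [6, 10]. Indeed, the dual wavelets have $r$ vanishing moments. So the coefficients of $\Delta_{\mathbf l}f$ on level $\mathbf j$ have $\ell_p$-norm
$$\lesssim2^{|\mathbf j|/p}\,\|\Delta_{\mathbf l}f\|_p\prod_i\min\{1,2^{(l_i-j_i)r}\},$$
and it remains to sum over $\mathbf l$. The block $\mathbf j$ in (B.1) has $L_q$-norm $\lesssim2^{-t|\mathbf j|}\|f\|_{\mathbf B^s_{p,\infty}}$. The same argument with $r=m$, applied in the larger space $\mathbf B^t_{q,\infty}$, gives (2.1).

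If $c'$ is obtained from a sequence $c$ by removing its $K\ge0$ largest entries, then Stechkin's inequality [7] states that
$$\|c'\|_{\ell_q}\le(K+1)^{-\delta}\|c\|_{\ell_p}. \tag{B.2}$$

Finally, let $N_m$ be the cardinal B-spline of order $m$ supported on $[0,m]$. Schoenberg's operator [3] is
$$Q_lg=\sum_{k\in\mathbb Z}g\big(2^{-l}(k+\tfrac m2)\big)\,N_m(2^l\cdot-k).$$
It maps periodic functions into $V_l$ and reproduces affine functions. The value $Q_lg(x)$ is a convex combination of values of $g$ in the window $W_x=[x-m2^{-l},x+m2^{-l}]$. Hence
$$|g(x)-Q_lg(x)|\le2\inf_{\ell\text{ affine}}\ \sup_{W_x}|g-\ell|. \tag{B.3}$$
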